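# Online Classification with Specificity Constraints: A Short Proof for Constrained Regret Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that combines $m$ binary classifiers online, seeking a high true positive rate (tp-rate) under a bound on the false positive rate (fp-rate). Bernstein, Mannor and Shimkin showed that their Constrained Regret Matching (CRM) algorithm attains a relaxed form of this goal, provided that the constraint is satisfiable and the relaxation parameter is at least a threshold $\alpha^*$. We give a short, self-contained proof of their theorem, for every compact outcome set and every choice of actions that the algorithm allows. A single second-moment lemma shows that the algorithm's action exists, that the relaxed regret vanishes, and that the constraint is met. No approachability theorem, minimax theorem or martingale theorem is invoked. The guarantee on each rate holds whenever the corresponding label occurs infinitely often, even with vanishing frequency. When the outcome set is given by interval bounds, the existence step reduces to a direct calculation, which also determines $\alpha^*$.

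## 1 Introduction

Consider an agent that must rely, at each stage, on one of $m$ given classifiers, while an opponent determines the classifiers' outputs and the true label. The agent is judged by two numbers. Its *tp-rate* is the average output of the chosen classifier on positive instances, and should be large. Its *fp-rate* is the same average on negative instances, and should not exceed a threshold $\gamma$.

This is a problem of regret minimization with constraints. Mannor, Tsitsiklis and Yu [9] showed that in such problems the best constrained reward in hindsight may be unattainable. Bernstein, Mannor and Shimkin [1] therefore compared the agent with the best unconstrained tp-rate, less a constant $\alpha$. Their main result, Theorem 4.1, is that the CRM algorithm attains this goal when the constraint is satisfiable and $\alpha\ge\alpha^*$. Later work [2, 8] treats constrained problems by other algorithms, and so does not supply a proof for CRM.

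The proof in [1] rests on Blackwell's approachability theory [3]. It is placed in a supplement that we have not seen, so our comparison is with the standard approachability argument, as presented by Perchet [10, Theorems 1.1 and 1.3, Section 1.3.4]. For the present theorem that argument has four parts:

1. The minimax theorem shows that the required mixed action exists.
2. A quadratic estimate bounds the expected distance to the target set.
3. An auxiliary supermartingale and Doob's inequality give almost sure convergence.
4. An extension to coordinates that are active only at some stages gives the two rates. Dividing by the frequency of a label is not enough, since that frequency may tend to zero.

In this paper we keep only the quadratic estimate, in the form of a one-sided law of large numbers. Applied to a deterministic sequence, it gives each classifier a fixed *surrogate*: a mixture that always respects the constraint and loses at most $\alpha$ to that classifier on any positive instance. A CRM action is then a weighted average of the $m$ surrogates. Applied to the positive instances alone, the same lemma gives the tp-rate guarantee. Applied to the negative instances alone, it gives the fp-rate guarantee.

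The techniques have known sources. The quadratic estimate is Blackwell's, in the form used for regret matching by Hart and Mas-Colell [5]. Passing through the perfect squares is Rajchman's method [11] for the strong law of large numbers. Lehrer [6] developed a more general law of large numbers of the kind used here, allowing inactive stages, and this is the closest earlier work on the convergence step. Deriving minimax statements from learning dynamics is also a known idea; see Freund and Schapire [4] and Lehrer and Sorin [7]. Our contribution is the reduction of the whole theorem to one such lemma, together with the surrogate construction. Every step is proved below.

Section 2 describes the classification model, and Section 3 defines the relaxed goal. Section 4 states and proves the theorem. Section 5 treats the special case of interval bounds, and is not needed for the proof. Section 6 closes with some remarks.

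## 2 Online Classification

Let $\mathcal A=\{1,\dots,m\}$ index the classifiers, and fix $0<\gamma<1$. An *outcome* is a pair $z=(f,b)$, where $f(a)$ is the output of classifier $a$ and $b$ is the label. Outcomes lie in a nonempty compact set $\mathcal Z\subseteq[0,1]^m\times\{-1,1\}$. We write $\Delta(\cdot)$ for the set of probability distributions, $\|\cdot\|$ for the Euclidean norm, and $[x]_+$ for the coordinatewise positive part.

At stage $n$ the agent selects $p_n\in\Delta(\mathcal A)$ and draws a classifier $a_n$ from it. Simultaneously, the opponent selects $z_n=(f_n,b_n)$. Both may use the entire past. Formally, let $\mathcal G_n$ be the $\sigma$-field generated by the first $n-1$ stages together with $p_n$ and $z_n$. Then
$$\mathbb P(a_n=a\mid\mathcal G_n)=p_n(a).\tag{1}$$

Let $N_n(b)$ count the stages up to $n$ with label $b$. The agent's rates, defined once their denominators are positive, are
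$$\bar\beta_{tp}(n)\triangleq\frac1{N_n(1)}\sum_{k\le n:\,b_k=1}f_k(a_k),\qquad 
\bar\beta_{fp}(n)\triangleq\frac1{N_n(-1)}\sum_{k\le n:\,b_k=-1}f_k(a_k).$$

## 3 Constrained Regret Minimization

### 3.1 Rewards and Costs

Following [1], define the reward and the cost by
$$r(a,z)\triangleq f(a)\,\mathbb I\{b=1\},\qquad c_\gamma(a,z)\triangleq(f(a)-\gamma)\,\mathbb I\{b=-1\}.$$
Both extend to $p\in\Delta(\mathcal A)$ and $q\in\Delta(\mathcal Z)$ by taking expectations. We write $q(1)$ for the probability of a positive label under $q$. Let $\bar r_n$ be the agent's average reward over the first $n$ stages, and $\bar q_n$ the empirical distribution of $z_1,\dots,z_n$.

**Assumption 3.1** (Satisfiability)**.** *Each $q\in\Delta(\mathcal Z)$ admits some $p\in\Delta(\mathcal A)$ with $c_\gamma(p,q)\le0$.*

### 3.2 The Relaxed Goal

The best rewards against $q$, without and with the constraint, are
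$$r^*(q)\triangleq\max_{a\in\mathcal A} r(a,q),\qquad r^*_\gamma(q)\triangleq\max_{p\in\Delta(\mathcal A)}\{r(p,q):c_\gamma(p,q)\le0\}.$$
Both vanish if $q(1)=0$. Otherwise, the corresponding tp-rates are $\beta^*(q)\triangleq r^*(q)/q(1)$ and $\beta^*_\gamma(q)\triangleq r_\gamma^*(q)/q(1)$. The threshold $\alpha^*$ of [1] is the largest gap $\beta^*(q)-\beta^*_\gamma(q)$. Equivalently, it is the least nonnegative number such that
$$r^*(q)-r^*_\gamma(q)\le\alpha^*q(1)\qquad\text{for all }q\in\Delta(\mathcal Z).\tag{2}$$
For $\alpha\ge0$, the *scalar-relaxed* goal is
$$r_\alpha^{\rm SR}(q)\triangleq\max\{0,\ r^*(q)-\alpha q(1)\}.$$

**Definition 3.1** (Attainability)**.** *A strategy of the agent attains $r_\alpha^{\rm SR}$ if, against every strategy of the opponent, almost surely*
$$\limsup_{n\to\infty}\big(r^{\rm SR}_\alpha(\bar q_n)-\bar r_n\big)\le0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\sum_{k=1}^n c_\gamma(a_k,z_k)\le0 .$$

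## 4 Constrained Regret Matching

The $\alpha$-regret vector and the constraint violation at stage $n$ are
$$R_n(a)\triangleq\big(f_n(a)-f_n(a_n)-\alpha\big)\,\mathbb I\{b_n=1\},\qquad L_n\triangleq c_\gamma(a_n,z_n).$$
Their averages over the first $n$ stages are $\overline R_n$ and $\overline L_n$, both taken to be zero for $n=0$.

---

**Algorithm 1** CRM [1]

**Parameter:** $\alpha\ge0$.

**At stage** $n=1,2,\dots$, draw $a_n$ from any $p_n\in\Delta(\mathcal A)$ that satisfies
$$\begin{cases}\sum_{a\in\mathcal A}[\overline R_{n-1}(a)]_+\,\big(f(a)-p_n\cdot f-\alpha\big)\le0&\text{for all }(f,1)\in\mathcal Z,\\[3pt] 
[\overline L_{n-1}]_+\,\big(p_n\cdot f-\gamma\big)\le0&\text{for all }(f,-1)\in\mathcal Z.\end{cases}\tag{3}$$

---

**Theorem 4.1** (Bernstein, Mannor and Shimkin [1])**.** *Let Assumption 3.1 hold, and let $\alpha\ge\alpha^*$. Then (3) has a solution after every history, and every strategy that obeys (3) attains $r^{\rm SR}_\alpha$. Moreover, under every such strategy and against every opponent, almost surely:*

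*(i) if $N_n(1)\to\infty$, then $\displaystyle\liminf_{n\to\infty}\big(\bar\beta_{tp}(n)-\max\{0,\beta^*(\bar q_n)-\alpha\}\big)\ge0$;*

*(ii) if $N_n(-1)\to\infty$, then $\displaystyle\limsup_{n\to\infty}\bar\beta_{fp}(n)\le\gamma$.*

The bound in (ii) is misprinted as $0$ in [1]. The conditions $N_n(\pm1)\to\infty$ are left implicit there, and the remark at the end of this section shows that they cannot be dropped. Attainment of $r_\alpha^{\rm SR}$ needs no such condition.

### 4.1 A One-Sided Law of Large Numbers

**Lemma 4.1.** *Let $Y_1,Y_2,\dots$ be random vectors in $\mathbb R^d$ with $\|Y_k\|\le C$, and put $S_k=Y_1+\dots+Y_k$, with $S_0=0$. Suppose that $\mathbb E\big([S_{k-1}]_+\cdot Y_k\big)\le0$ for all $k$. Then $\mathbb E\|[S_k]_+\|^2\le C^2k$, and $[S_k]_+/k\to0$ almost surely.*

*Proof.* Since $S_k\le[S_{k-1}]_++Y_k$ coordinatewise,
$$\|[S_k]_+\|^2\le\|[S_{k-1}]_++Y_k\|^2\le\|[S_{k-1}]_+\|^2+2\,[S_{k-1}]_+\cdot Y_k+C^2 .$$
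Taking expectations and summing gives the first claim. Hence the series $\sum_j\|[S_{j^2}]_+\|^2/j^4$ has finite expectation, so its terms tend to zero almost surely. For $j^2\le k\le j^2+2j$ we then have
$$\frac{\|[S_k]_+\|}{k}\le\frac{\|[S_{j^2}]_+\|+2jC}{j^2}\longrightarrow0.\qquad\square$$

### 4.2 Surrogate Classifiers

**Lemma 4.2.** *Let Assumption 3.1 hold, and let $\alpha\ge\alpha^*$. Then each $a\in\mathcal A$ has a surrogate, that is, some $s_a\in\Delta(\mathcal A)$ with*
$$f(a)-s_a\cdot f\le\alpha\ \text{ for all }(f,1)\in\mathcal Z,\qquad s_a\cdot f\le\gamma\ \text{ for all }(f,-1)\in\mathcal Z.\tag{4}$$

*Proof.* Each inequality defines a closed subset of the compact set $\Delta(\mathcal A)$, so it suffices to satisfy those indexed by a finite set $W\subseteq\mathcal Z$. Write them as $h(s_a)\le0$, where $h:\Delta(\mathcal A)\to\mathbb R^W$ is the affine map with coordinates
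$$h_z(p)=r(a,z)-r(p,z)-\alpha\,\mathbb I\{b=1\}+c_\gamma(p,z).$$
If $q\in\Delta(W)$ and $p$ achieves $r^*_\gamma(q)$, then (2) gives
$$q\cdot h(p)=\big(r(a,q)-r^*_\gamma(q)-\alpha q(1)\big)+c_\gamma(p,q)\le0 .$$
By scaling, every vector $x\ge0$ admits some $p$ with $x\cdot h(p)\le0$.

We can therefore choose $u_1,u_2,\ldots\in\Delta(\mathcal A)$ successively so that the deterministic vectors $Y_k=h(u_k)$ satisfy $[S_{k-1}]_+\cdot Y_k\le0$. Let $\bar u_k$ be the average of $u_1,\dots,u_k$. By Lemma 4.1, $[h(\bar u_k)]_+=[S_k]_+/k\to0$. Any limit point of $(\bar u_k)$ satisfies $h\le0$. $\square$

### 4.3 Proof of Theorem 4.1

*Existence.* Let $w\in\Delta(\mathcal A)$ be proportional to $[\overline R_{n-1}]_+$, or uniform if that vector is zero. Averaging (4) with the weights $w(a)$ shows that (3) is solved by
$$p_n=\sum_{a\in\mathcal A}w(a)\,s_a .\tag{5}$$

*Convergence.* Now take any strategy that obeys (3), and fix a label $b$. Put $X_n=R_n$ if $b=1$, and $X_n=L_n$ if $b=-1$. In both cases $\|X_n\|$ is bounded by a constant $C$, and $X_n=0$ unless $b_n=b$. Let $T_n=X_1+\dots+X_n$. By (1), and by (3) at the outcome $z_n$,
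$$\mathbb E\big([T_{n-1}]_+\cdot X_n\mid\mathcal G_n\big)\le0.\tag{6}$$

We discard the stages with the other label. Let $I_{n,k}$ indicate that stage $n$ is the $k$th stage with label $b$. This indicator is $\mathcal G_n$-measurable. Put $Y_k=\sum_nI_{n,k}X_n$, which is zero if there is no such stage. The partial sums $S_k$ of these vectors satisfy $T_n=S_{N_n(b)}$, so (6) gives
$$\mathbb E\big([S_{k-1}]_+\cdot Y_k\big)=\sum_n\mathbb E\big(I_{n,k}\,[T_{n-1}]_+\cdot X_n\big)\le0 .$$
The sum and the expectation may be exchanged because, on each sample path, at most one term is nonzero and its absolute value is at most $C^2k$.

By Lemma 4.1, almost surely $[T_n]_+/N_n(b)\to0$ if $N_n(b)\to\infty$. If $N_n(b)$ stays bounded, so does $T_n$. In either case $[T_n]_+/n\to0$.

It remains to read off the conclusions. Once $N_n(b)>0$, the definitions give
$$\begin{aligned}
\max_aT_n(a)&=n\big(r^*(\bar q_n)-\alpha\bar q_n(1)-\bar r_n\big)=N_n(1)\big(\beta^*(\bar q_n)-\alpha-\bar\beta_{tp}(n)\big)&&\text{for }b=1,\\
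T_n&=n\overline L_n=N_n(-1)\big(\bar\beta_{fp}(n)-\gamma\big)&&\text{for }b=-1.
\end{aligned}$$
The first equality in each line also holds when $N_n(b)=0$. Dividing by $n$ gives Definition 3.1, and dividing by $N_n(b)$ gives (i) and (ii). The maxima with $0$ in these statements cause no loss, since $\bar r_n\ge0$ and $\bar\beta_{tp}(n)\ge0$. $\square$

**Remark.** A rate cannot in general be controlled if its label occurs only finitely often. For (i), take $m=2$, with arbitrary outputs on positive instances and zero outputs on negative ones, and let $\alpha=\alpha^*=0$. The opponent presents one positive instance, with $f$ uniform on $\{(1,0),(0,1)\}$, and then only negative ones. For any algorithm, with probability $1/2$ we have $\bar\beta_{tp}(n)=0$ and $\beta^*(\bar q_n)=1$ for all $n$. For (ii), note that (3) is vacuous at stage 1. CRM may then select a classifier whose output exceeds $\gamma$ on the only negative instance ever presented.

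## 5 The Special Case of Interval Bounds

The concrete outcome sets considered in [1] have the form
$$\mathcal Z=\{(f,1):\lambda_a\le f(a)\le1\ \ \forall a\}\ \cup\ \{(f,-1):0\le f(a)\le\gamma_a\ \ \forall a\},\tag{7}$$
where $\lambda_a,\gamma_a\in[0,1]$ and $\min_a\gamma_a<\gamma$. For these sets a direct calculation can replace Lemma 4.2. Put $g=(\gamma_1,\dots,\gamma_m)$, and define
$$B\triangleq\{p\in\Delta(\mathcal A):p\cdot g\le\gamma\},\qquad \ell_a(p)\triangleq\sum_{a'\ne a}p(a')(1-\lambda_{a'}).$$
The set $B$ is nonempty, and its members satisfy the constraint against every outcome.

**Proposition 5.1.** *Let $\mathcal Z$ be as in (7), and let $s_a$ minimize $\ell_a$ over $B$. Then $\alpha^*=\max_a\ell_a(s_a)$, and $s_a$ satisfies (4) for every $\alpha\ge\alpha^*$.*

*Proof.* For $(f,1)\in\mathcal Z$ and $p\in\Delta(\mathcal A)$,
$$f(a)-p\cdot f=\sum_{a'\ne a}p(a')\big(f(a)-f(a')\big)\le\ell_a(p).\tag{8}$$
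Equality holds at the vector $f^a$ with $f^a(a)=1$ and $f^a(a')=\lambda_{a'}$ for $a'\neq a$. Let $q$ be uniform on the two outcomes $(f^a,1)$ and $(g,-1)$. The actions feasible against $q$ are exactly those in $B$, so
$$\ell_a(s_a)=\beta^*(q)-\beta^*_\gamma(q)\le\alpha^*.$$
Together with (8) and $s_a\in B$, this proves (4).

Conversely, $s_a$ is feasible against every $q$, so (8) gives $r(a,q)-r^*_\gamma(q)\le\ell_a(s_a)\,q(1)$. Maximizing over $a$ yields $\alpha^*\le\max_a\ell_a(s_a)$. $\square$

In the basic model of [1] all $\lambda_a$ are zero, so $\ell_a(p)=1-p(a)$. Write $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme values of $\gamma_a$. A classifier with $\gamma_a\le\gamma$ is its own surrogate. For any other classifier, $s_a$ puts weight $(\gamma-\gamma_{\min})/(\gamma_a-\gamma_{\min})$ on $a$, and the rest on a classifier with bound $\gamma_{\min}$. Thus $\alpha^*=0$ if $\gamma_{\max}\le\gamma$, and otherwise
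$$\alpha^*=\frac{\gamma_{\max}-\gamma}{\gamma_{\max}-\gamma_{\min}} .$$
For two classifiers with $\gamma_2<\gamma<\gamma_1$ and $(\lambda_1,\lambda_2)=(0,\lambda)$, the proposition gives $\alpha^*=(1-\lambda)(\gamma_1-\gamma)/(\gamma_1-\gamma_2)$. This agrees with [1, Section 5].

## 6 Conclusion

We proved the CRM theorem, for a satisfiable constraint and $\alpha\ge\alpha^*$, by three applications of one elementary lemma: to a deterministic sequence, to the positive instances, and to the negative instances.

We end with three remarks, under the same assumptions. First, the proof also gives the $O(\sqrt{m/n})$ convergence rate noted in [1]. By (6), Lemma 4.1 applies directly to the sequence $(X_n)$, and Jensen's inequality yields
$$\mathbb E\big[r^{\rm SR}_\alpha(\bar q_n)-\bar r_n\big]_+\le(1+\alpha)\sqrt{m/n},\qquad\mathbb E\big[\overline L_n\big]_+\le1/\sqrt n .$$

Second, the surrogates do not depend on the history. Once they are known, (5) implements CRM with one matrix-vector product per stage, in place of the linear program used in [1].

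Third, the limiting argument in Lemma 4.2 serves only to cover outcome sets more general than (7). At that generality some such argument is to be expected: when $\mathcal Z$ consists of finitely many negative outcomes, the solvability of (3) with $\overline L_{n-1}>0$ is, up to rescaling, the minimax theorem for matrix games.
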